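# Learning partially observed ergodic systems from a finite trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction of a stochastic dynamical system whose state is never observed. The data are $T$ consecutive readings of a sensor. The only assumption on the dynamics is uniform geometric ergodicity, with relaxation time $\tau$. The state space is arbitrary, and no smoothness, transition density, observability or filter stability is required. For a sensor with $N$ symbols, we prove that the minimax excess risk is $T^{-1/(1+\tau\log N)+o(1)}$, and that one estimator attains this exponent for every $\tau$. For noisy sensors, including Gaussian ones, the Shannon capacity replaces $\log N$, to first order in $\tau$. Without uniform ergodicity, the risk is governed by the mixing coefficient of the state at a lag of order $\log T$. Mixing of the observations alone gives no polynomial rate. The main tool is a finite-rank decomposition of the joint evolution of states and observations.

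## 1 Introduction

A trajectory of a dynamical system is usually recorded through a sensor that reveals only part of the state. A text, a quantized signal and one noisy coordinate of a large physical system are all records of this kind. How long must the record be before the next reading can be predicted almost optimally?

Kachaiev, Villa and Rosasco (2026) study this question for fully observed Markov processes. Their rates rest on two separate assumptions. Uniform geometric ergodicity controls the dependence in the data, and a well specified feature model controls the complexity of the optimal predictor. They leave partially observed and non-uniformly ergodic systems open. Under partial observation, a complexity assumption looks even harder to avoid: the observations need not be Markov of any order, and the optimal predictor depends on the entire past.

We show that ergodicity of the hidden state by itself controls this complexity. Suppose that the state converges to equilibrium at rate $e^{-t/\tau}$ and that the sensor has $N$ symbols. Then the trajectory length that is necessary and sufficient for excess risk $\varepsilon$ is
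$$
T(\varepsilon)=\varepsilon^{-1-\tau\log N+o(1)},
$$
whatever the size or dimension of the state space.

The factor $\varepsilon^{-\tau\log N}$ counts the words whose length is the mixing time $\tau\log(1/\varepsilon)$. One might guess that a good predictor only needs that many recent symbols. This is false: it may need on the order of $1/\varepsilon$ of them, even when the state mixes exactly in two steps. The proof shows instead that long-range information passes through a space of small dimension, and that everything else decays at the ergodic rate.

### 1.1 Related work

**Learning from Markov trajectories.** Kachaiev, Villa and Rosasco (2026) obtain the rate $T^{-1/2}$ for well specified least squares, and Kachaiev et al. (2026) obtain faster rates under source and capacity conditions. Han, Jana and Wu (2023) determine prediction risks for finite chains. In all these works the state is observed.

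**Hidden Markov models.** Spectral methods require a finite state space and rank conditions (Hsu, Kakade and Zhang, 2012). The closest result to ours is due to Han, Jiang and Wu (2024). For $k$ hidden states they prove a prediction risk of order $k(k+N)/T$, up to a logarithm, with no mixing assumption. This bound is uninformative once $k\ge\sqrt T$. Our bounds assume mixing and do not depend on $k$, which may be infinite. We know of no published prediction rate under uniform geometric ergodicity alone.

**Prediction with finite memory.** Sharan et al. (2018) show that a context of length $I/\varepsilon$ suffices when the mutual information between past and future is $I$. Estimating their predictor by counting takes a trajectory exponentially long in $1/\varepsilon$. For general ergodic sources, no universal redundancy rate exists (Shields, 1993).

**Tools.** Our decomposition is a quantitative form, with observations attached, of the quasi-compactness of Doeblin kernels (Yosida and Kakutani, 1941). We also use Maurey's sampling argument (Pisier, 1981) and the idea of channel resolvability (Han and Verdú, 1993). The estimator combines minimum distance selection (Yatracos, 1985), a mixture over restart times in the spirit of Willems (1996), and the averaging step of Han, Jiang and Wu (2024). The main lower bound adapts the idea of the oracle processes of Dębowski (2021).

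### 1.2 Summary of contributions and plan of the paper

- **Finitely many symbols.** We determine the minimax exponent exactly and attain it without knowing the ergodicity constants (Theorem 3.1).
- **Noisy sensors.** We show that the exponent of $T(\varepsilon)$ is asymptotic to $\tau$ times the capacity of the sensor, as $\tau\to\infty$ (Theorem 4.2).
- **Non-uniform ergodicity.** We give two-sided bounds for every mixing profile. They match up to constants for polynomial mixing (Theorem 5.1).
- **Limits of simpler approaches.** We show that neither finite-order tables nor mixing of the observations yields a polynomial rate (Section 6).

Section 2 describes the model, Sections 3–6 state the results, and Section 7 concludes. The proofs are in the appendices.

## 2 Partially observed systems and Markov processes

All spaces are standard Borel and logarithms are natural. We write $Y_s^t=(Y_s,\dots,Y_t)$ and $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$.

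### 2.1 Sensors and observations

A *sensor* is a known set $\mathcal W$ of probability densities on a probability space $(\mathcal Y,\nu)$, all bounded by a constant $S$.

A *system* consists of a Markov process $(X_t)_{t\ge0}$ on a space $\mathcal X$, with transition kernel $P$ and invariant measure $\pi$, and a measurable map $w:\mathcal X\times\mathcal Y\to[0,S]$ with $w(x,\cdot)\in\mathcal W$. Given the states, the observations $Y_t$ are independent with densities $w(X_t,\cdot)$. The learner knows none of $\mathcal X,P,\pi,w$.

**Example 2.1 (Finitely many symbols).** Let $\mathcal Y=\{0,\dots,N-1\}$ with $N\ge2$, let $\nu$ be uniform, and let $\mathcal W$ contain all densities. Then $S=N$. This includes $Y_t=h(X_t)$ for any measurable $h$.

**Example 2.2 (Gaussian sensor).** Let $Y_t=h(X_t)+\sigma\xi_t$, where $|h|\le1$ and the $\xi_t$ are independent standard Gaussians. Take $\nu$ proportional to the upper envelope of the densities $\mathcal N(u,\sigma^2)$, $|u|\le1$. Then $S=1+2/(\sigma\sqrt{2\pi})$.

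### 2.2 Invariant measure and ergodicity

Set
$$
\Delta_t(x)=\|P^t(x,\cdot)-\pi\|_{\rm TV},\qquad \beta(t)=\int\Delta_t\,d\pi .
$$
Both quantities are nonincreasing in $t$.

**Assumption 2.3 (Uniform geometric ergodicity).** For constants $C\ge1$ and $\rho\in(0,1)$, we have $\Delta_t(x)\le C\rho^t$ for all $x$ and all $t\ge0$.

We call $\tau=1/\log(1/\rho)$ the relaxation time. Under this assumption, the initial distribution is arbitrary.

## 3 Learning systems observed through finitely many symbols

The setting and the estimator below apply to every sensor. The guarantees in this section concern Example 2.1.

### 3.1 Setting

The data are $Y_1^T$. Let $(X'_t,Y'_t)_{t\in\mathbb Z}$ be an independent stationary copy of the system. The optimal predictor $f_\star(\cdot\mid Y'_{\le0})$ is the conditional density of $Y'_1$ given the whole observed past.

A predictor $f$ has *context length* $p$ if $f(\cdot\mid Y'_{\le0})$ depends only on the last $p$ observations. Its excess risk is
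$$
\mathcal E(f)=\mathbb E\,{\rm KL}\big(f_\star(\cdot\mid Y'_{\le0})\,\big\|\,f(\cdot\mid Y'_{\le0})\big).
$$
We require $p\le T$, since an unlimited context could replace the training data. For a class of systems, define
$$
\mathfrak R_T=\inf_{\widehat f}\ \sup_{\text{systems}}\mathbb E\,\mathcal E(\widehat f),\qquad T(\varepsilon)=\min\{T:\mathfrak R_T\le\varepsilon\}.
$$

### 3.2 Minimum distance estimator with restarts

Fix integers $g,J\ge1$ and put $n=gJ$. Let $Q_\star$ be the stationary law of $Y_1^n$. Let $\mathcal Q$ be a finite family of laws on $\mathcal Y^n$, with densities $q$ relative to $\nu^n$.

**Selection.** Let $\widehat\mu$ be the empirical law of the blocks $Y_{(2j-1)n+1}^{2jn}$, $1\le j\le\lfloor T/2n\rfloor$. Choose $\widehat Q\in\mathcal Q$ to minimize $\max_A|Q(A)-\widehat\mu(A)|$, where $A$ ranges over the sets $\{q>q'\}$ defined by pairs in $\mathcal Q$.

**Restarts.** Call a block of $g$ observations a *letter*, so that $Q\in\mathcal Q$ is a law on $J$ letters. A *cycle* outputs, in order:

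1. one letter drawn from $\nu^g$;
2. the first $\ell$ letters of a fresh sample from $Q$, with $\ell$ uniform on $\{0,\dots,J\}$;
3. one more letter drawn from $\nu^g$.

Run independent cycles, and let $Q^\circ$ be the law of the first $J$ letters. Its density is positive.

**Averaging.** For a law $Q$ on $\mathcal Y^n$ with positive density, put
$$
f_Q(\cdot\mid y_{\le0})=\frac1n\sum_{j=0}^{n-1}q(\cdot\mid y_{-j+1}^0).
$$
The $j$th term is the conditional density of coordinate $j+1$, given that the first $j$ coordinates equal $y_{-j+1}^0$. The estimator is $\widehat f=f_{\widehat Q^\circ}$.

### 3.3 Learning guarantees

Write $\omega(u)=\sqrt{\log u\,\log\log u}$.

**Theorem 3.1 (Minimax exponent).** Consider all systems with $N$ symbols that satisfy Assumption 2.3, and put $d=\tau\log N$. There are $c,A>0$, depending only on $N,C,\rho$, such that for all large $T$,
$$
c\,(\log T)^{-1/d}\,T^{-\frac1{1+d}}\ \le\ \mathfrak R_T\ \le\ e^{A\omega(T)}\,T^{-\frac1{1+d}} .
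$$
The upper bound is attained with context length $T^{1/(1+d)+o(1)}$. Moreover, a single estimator with context length $T$ has worst-case risk $T^{-1/(1+d)+o(1)}$ for every pair $(C,\rho)$.

The same exponent holds for the squared error of the predicted probabilities. The upper bound transfers by Pinsker's inequality, and the lower bound is proved for that error directly.

The exponent also holds for the criterion of Han, Jiang and Wu (2024), in which $Y_{T+1}$ is predicted from a stationary $Y_1^T$. See Remark D.1.

### 3.4 Approximation and estimation errors

For a class of systems, let $H(n,\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net, in total variation, of its laws $Q_\star$ on $\mathcal Y^n$. The net is taken inside the class. For arbitrary laws on $n$ symbols, this entropy is exponential in $n$. Ergodicity makes it polynomial.

**Proposition 3.2 (Approximation).** For the class of Theorem 3.1 and $\varepsilon\in(0,1]$,
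$$
H(n,\varepsilon)\le(n/\varepsilon)^d\,e^{O(\omega(n/\varepsilon))}\qquad\text{as }n/\varepsilon\to\infty .
$$

The next result holds for every sensor. It shows that constant accuracy on blocks of length $n$ already gives a risk of order nearly $1/n$.

**Proposition 3.3 (Estimation).** Suppose that $\beta(g)\le1/J$, and that $\mathbb E\Delta_g(X_t)\le1/J$ for all $t$ along the training trajectory. Suppose also that
$$
\min_{Q\in\mathcal Q}\|Q-Q_\star\|_{\rm TV}\le\frac1{48},\qquad \Big\lfloor\frac T{2n}\Big\rfloor\ge2^{11}\log(2J|\mathcal Q|^2).
$$
Then $\mathbb E\,\mathcal E(\widehat f)\le69\,\Gamma/n$, where $\Gamma=\log\big(2(J+1)S^{2g}\big)$.

The exponent comes from balancing the number of blocks, $T/n$, against the entropy $n^d$.

## 4 Learning systems observed through noisy sensors

### 4.1 Setting

Let ${\rm Cap}$ be the Shannon capacity of the sensor. It is the supremum, over finitely supported priors on $\mathcal W$, of the mutual information between a random density and one observation from it.

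**Assumption 4.1 (Finite-dimensional sensor).** The capacity is positive. For some $A_0\ge1$ and every $\eta\in(0,1]$, the set $\mathcal W$ contains an $\eta$-net in $L^1(\nu)$ of size at most $(A_0/\eta)^{A_0}$.

This holds for the Gaussian sensor, and for every sensor with finitely many symbols and positive capacity.

### 4.2 Learning guarantees

**Theorem 4.2 (Capacity law).** Let Assumption 4.1 hold. For every $\gamma>0$ there is a constant $A_\gamma$, depending only on $\gamma$ and the sensor, with the following property. For every $(C,\rho)$, the class of systems satisfying Assumption 2.3 has
$$
\tau\,{\rm Cap}-1\ \le\ \liminf_{\varepsilon\to0}\frac{\log T(\varepsilon)}{\log(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{\log T(\varepsilon)}{\log(1/\varepsilon)}\ \le\ \tau({\rm Cap}+\gamma)+A_\gamma .
$$

The rate is therefore always polynomial, and both limits are asymptotic to $\tau\,{\rm Cap}$ as $\tau\to\infty$. The information that the sensor can transmit in one relaxation time plays the role of a dimension.

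## 5 Learning without uniform ergodicity

We return to $N$ symbols. Fix a nonincreasing function $b:[0,\infty)\to(0,1]$. Consider all systems started from $\pi$ that satisfy $\beta(t)\le b(t)$ for every integer $t\ge0$.

**Theorem 5.1 (Arbitrary mixing profiles).** There is an absolute constant $c$ such that, for $T\ge T_0(N)$,
$$
\tfrac1{64}\,b(4\log_NT)\ \le\ \mathfrak R_T\ \le\ c\log N\,\Big[b\big(\tfrac1{16}\log_NT\big)+T^{-1/16}\Big].
$$

A geometric profile thus still gives a polynomial rate. For $b(t)=(1+t)^{-a}$ with $a>0$, the minimax risk is of exact order $(\log T)^{-a}$.

## 6 Limits of finite memory and of mixing observations

**Proposition 6.1 (Long contexts are necessary).** For every $p\ge1$ there is a system with four states, two symbols and $P^2(x,\cdot)=\pi$, on which every predictor with context length $p$ has $\mathcal E(f)\ge1/(16(p+1))$.

Moreover, suppose that an estimator uses a context length $p=p(T)$ and returns a fixed default on contexts absent from the data. Then its worst-case risk over these systems is at least $c/\log T$, for an absolute $c>0$.

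These systems satisfy Assumption 2.3 whenever $C\rho\ge1$. In that case the context length in Theorem 3.1 is optimal up to a factor $T^{o(1)}$. The proof bounds the squared error, so the second statement also covers ridge regression on one-hot encoded contexts. The example is a biased variant of the one in Kaijser (1975). Related lower bounds appear in Sharan et al. (2018) and in arXiv:2612.21956.

**Proposition 6.2 (Mixing observations do not suffice).** Consider all stationary binary processes for which $Y_{\le0}$ and $Y_{\ge3}$ are independent. Their minimax risk is at least $c/\log^2T$ for large $T$.

The observations here become exactly independent after two steps. The polynomial rates above therefore depend on the mixing of a Markov state.

## 7 Conclusions

Ergodicity of the hidden state gives uniform prediction rates with no further assumption on the dynamics, and determines their exponent together with the sensor. The results are statistical: the estimator searches a large net and is not computationally efficient. Other questions left open are the subpolynomial factor in Theorem 3.1, the exact exponent for a noisy sensor at fixed $\tau$, and the exact exponent under non-uniform geometric ergodicity.

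## A A finite-rank decomposition

### A.1 Basic definitions and notation

A *kernel of length $t$* is a bounded signed kernel $K(x;dy,dx')$ from $\mathcal X$ to $\mathcal Y^t\times\mathcal X$. The product $KK'$ runs $K$, runs $K'$ from the resulting state, and concatenates the two words.

We also use kernels $U(x;dy)$ with no final state, and measures $V(dy,dx')$ with no initial state. Then $UV$ is a kernel of rank one, while $VU$ is a signed measure on words. For all these objects, $\|\cdot\|$ is the total mass of the variation, with a supremum over the initial state. This norm is submultiplicative, and $\|Q-Q'\|=2\|Q-Q'\|_{\rm TV}$ for probability laws.

Put $M(x;dy,dx')=P(x,dx')\,w(x',y)\,\nu(dy)$, and let $\mathbf 1$ be the kernel that discards the state. Then $Q_\star=\pi M^n\mathbf 1$.

On standard Borel spaces, densities and disintegrations of kernels can be chosen jointly measurable (Kallenberg, 2017, Chapter 1). Let $B_t(x)$ be the set where the density of $P^t(x,\cdot)$ relative to $P^t(x,\cdot)+\pi$ exceeds $2/3$. Then $P^t(x,\cdot)\ge2\pi$ on $B_t(x)$, and $P^t(x,\cdot)\le2\pi$ off it. In particular,
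$$
P^t(x,B_t(x))\le2\big[P^t(x,B_t(x))-\pi(B_t(x))\big]\le2\Delta_t(x).\tag{A.1}
$$

Call $K$ *dominated* if it is the restriction of some $M^t$ to a measurable set of state paths, and $K(x;\mathcal Y^t\times\cdot)\le2\pi$ for every $x$.

### A.2 Sampling the hidden state

**Lemma A.1.** Let $K_1,K_2,K_3$ be dominated, with lengths $t_1,t_2,t_3$, and let $r\ge2$ be an integer. There are positive $U_i$ of length $t_1+t_2$ and positive $V_i$ of length $t_3$, with $\|U_i\|\le2/r$ and $\|V_i\|\le1$, such that
$$
\Big\|K_1K_2K_3-\sum_{i=1}^rU_iV_i\Big\|\le4\sqrt{S^{t_2+t_3}/r}.
$$

*Proof.* Disintegrate the state path of $K_j$ over its endpoint. This gives $K_j(x;dy,dz)=k_j(x,y,z)\,\nu^{t_j}(dy)\,\pi(dz)$, where $k_j(x,\cdot,z)$ is a mixture of product densities $\prod_sw(x_s,y_s)$ with total mass at most $2$. In particular $k_j\le2S^{t_j}$.

Draw $z_1,\dots,z_r$ independently from $\pi$, and set
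$$
D(x,y,y',x')=\int k_2(x,y,z)k_3(z,y',x')\,\pi(dz)-\frac1r\sum_{i}k_2(x,y,z_i)k_3(z_i,y',x').
$$
Integrate states against $\pi$ and observations against $\nu$. Then
$$
\mathbb E\|D\|_{L^2}^2\le\frac1r\int(k_2k_3)^2\le\frac{4S^{t_2+t_3}}r\int k_2k_3\le\frac{4S^{t_2+t_3}}r .
$$
Fix points $z_i$ for which $\|D\|_{L^2}^2$ satisfies this bound. Define $V_i=K_3(z_i;\cdot)$ and
$$
U_i(x;dy_1,dy_2)=\frac1r\int K_1(x;dy_1,dx')\,k_2(x',y_2,z_i)\,\nu^{t_2}(dy_2).
$$
These have the stated norms. From every initial state, the endpoint of $K_1$ has law at most $2\pi$. The error is therefore at most $2\|D\|_{L^1}\le2\|D\|_{L^2}$. ∎

**Lemma A.2.** Let Assumption 2.3 hold, let $m\ge3$, and put $r=\lceil16m^6S^m\rho^{-2m}\rceil$. Then
$$
M^m=\sum_{i=1}^RU_iV_i+E,\qquad R\le m^3r,\qquad\|E\|\le9C^3m^2\rho^{m-2},
$$
where $U_i,V_i$ are positive, $\|U_i\|\le2/r$ and $\|V_i\|\le1$. The number $R$ and the lengths of $U_i,V_i$ depend only on $m$ and $r$.

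*Proof.* Let $\sigma=\min\{t\ge1:X_t\notin B_t(X_0)\}$. The restriction $K_t$ of $M^t$ to $\{\sigma=t\}$ is dominated. By (A.1), $\mathbb P_x(\sigma>t)\le2C\rho^t$ for all $x$ and $t\ge0$.

Apply this stopping rule three times in succession, and let $\sigma_3$ be the total time. Split according to whether zero, one or two stops occur by time $m$. The strong Markov property gives
$$
\mathbb P_x(\sigma_3>m)\le2C\rho^m+m(2C)^2\rho^{m-1}+\tbinom m2(2C)^3\rho^{m-2}\le8C^3m^2\rho^{m-2}.
$$
The restriction of $M^m$ to $\{\sigma_3\le m\}$ equals
$$
\sum_{t_1+t_2+t_3\le m}K_{t_1}K_{t_2}K_{t_3}M^{m-t_1-t_2-t_3}.
$$
Apply Lemma A.1 to each of these at most $m^3$ terms, and absorb the last factor into $V_i$. Each term contributes an error of at most $4\sqrt{S^m/r}\le\rho^m/m^3$. ∎

### A.3 Reconstruction from short segments

Let $K=F+E$ be a kernel of length $m$ with $\|K\|\le1$. Suppose that $F=\sum_{i=1}^RU_iV_i$, with $\|U_i\|,\|V_i\|\le1$, and that $\|E\|\le\delta\le1$. Put $V_0=\pi$ and $U_0=\mathbf 1$. For $k\ge1$, the *segments* are
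$$
G_{i,\ell,i'}=V_iE^\ell U_{i'},\qquad0\le i,i'\le R,\quad0\le\ell<k .
$$
Each is a signed measure of norm at most $1$ on words of a fixed length, which is at most $(k+1)m$.

**Lemma A.3.** Suppose that $8J\delta^k\le\varepsilon\le1$, and put $\eta=\varepsilon/(32JkR^2)$. There is a map $\Phi$, depending only on $J,k,R$ and the word lengths, with the following property. If an array $G'$ approximates every segment within $\eta$ in norm, then
$$
\|\Phi(G')-\pi K^J\mathbf 1\|\le\varepsilon .
$$

*Proof.* **Truncation.** Expand $(F+E)^j$, and let $A_j$ be the sum of the products that do not contain $k$ consecutive factors $E$. Then $A_j=K^j$ for $j<k$, $A_k=K^k-E^k$, and
$$
A_j=A_{j-1}K-A_{j-k-1}FE^k\qquad(j>k).
$$
Since $\|F\|\le2$, induction gives, for $j\le J$,
$$
\|A_j-K^j\|\le4j\delta^k\le\varepsilon/2,\qquad\|A_j\|\le2 .
$$

**Perturbation.** Form a directed graph with source $(0,0)$, sink $(J+1,0)$, and vertices $(j,i)$ for $1\le j\le J$ and $1\le i\le R$. When $1\le j'-j\le k$, join $(j,i)$ to $(j',i')$ by an edge labelled $G_{i,j'-j-1,i'}$. The number $n_e$ of edges is at most $2JkR^2$.

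The value of a path is the tensor product of its labels. For $j<j'$, the values of all paths from $(j,i)$ to $(j',i')$ sum to $V_iA_{j'-j-1}U_{i'}$, which has norm at most $2$. Let $\Phi$ be the sum over paths from source to sink, as a function of the labels. Thus $\Phi(G)=\pi A_J\mathbf 1$.

Write $G'=G+(G'-G)$ on every edge and expand. Group the terms by the set of edges on which $G'-G$ is used. If there are $s$ such edges, the remaining parts of the path sum to $s+1$ factors of norm at most $2$. Since $n_e\eta\le\varepsilon/16$,
$$
\|\Phi(G')-\Phi(G)\|\le\sum_{s\ge1}2^{s+1}(n_e\eta)^s\le8n_e\eta\le\varepsilon/2 .\qquad∎
$$

## B Approximation error analysis

Suppose that Lemma A.3 applies with $K=M^m$ to every system in a class, with the same parameters and word lengths. Suppose also that the possible values of each segment are covered by $e^h$ balls of radius $\eta$.

Group the systems by the array of balls containing their segments, and choose one system from each group. Two laws in a group differ by at most $2\varepsilon$ in norm, hence by at most $\varepsilon$ in total variation. Taking marginals gives
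$$
H(n,\varepsilon)\le(R+1)^2kh\qquad(n\le mJ).\tag{B.1}
$$

Under Assumption 2.3, use Lemma A.2 with
$$
J=n,\quad\Lambda=\log\frac{8n}\varepsilon,\quad m=\big\lceil\sqrt{\Lambda\log\Lambda}\big\rceil,\quad\delta=9C^3m^2\rho^{m-2},\quad k=\Big\lceil\frac\Lambda{\log(1/\delta)}\Big\rceil .
$$
For large $\Lambda$ we have $\delta<1$ and $8J\delta^k\le\varepsilon$. Also $\log(1/\delta)=m/\tau-O(\log m)$ and $\Lambda\log m/m=O(m)$. Hence
$$
L:=(k+1)m=\tau\Lambda+O(m),\qquad\log R+k\log m=O(m),\qquad\log(1/\eta)=\Lambda+O(m).\tag{B.2}
$$

*Proof of Proposition 3.2.* Each segment lies in the unit ball of an $\ell^1$ space of dimension at most $N^L$. The volume bound gives $h\le N^L\log(3/\eta)$. By (B.1) and (B.2), $\log H(n,\varepsilon)\le d\Lambda+O(m)$. ∎

**Lemma B.1.** Let Assumption 4.1 hold and let $\gamma>0$. There is $a\in(1,2]$, depending only on $\gamma$ and the sensor, such that the systems satisfying Assumption 2.3 obey the bound of Proposition 3.2 with $d$ replaced by $\tau({\rm Cap}+\gamma)+a/(a-1)$.

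*Proof.* Kemperman's (1974) theorem gives a probability measure $\nu_c$ with ${\rm KL}(W\|\nu_c)\le{\rm Cap}$ for every law $W$ with density in $\mathcal W$. Let $\nu_*=(1-\lambda)\nu_c+\lambda\nu$, where $-\log(1-\lambda)=\gamma/2$. The density $u=dW/d\nu_*$ satisfies $u\le S/\lambda$ and $\int u\log u\,d\nu_*\le{\rm Cap}+\gamma/2$.

As $a\downarrow1$, the function $(u^a-u)/(a-1)$ converges to $u\log u$ uniformly on $[0,S/\lambda]$. So for some $a\in(1,2]$, with $\kappa={\rm Cap}+\gamma$,
$$
\int u^a\,d\nu_*\le1+(a-1)\kappa\le e^{(a-1)\kappa}\qquad\text{for every }W.\tag{B.3}
$$

Each object in Lemma A.2 is obtained by attaching observations to a signed kernel on state paths. Call the norm of that path kernel its *weight*. The weights of $M^m$, $U_i$ and $V_i$ are at most $1$, $2/r$ and $1$. So $E=M^m-\sum_iU_iV_i$ has weight at most $3m^3$, and every segment has weight at most $B=(3m^3)^k$. The density of a segment can therefore be written as
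$$
B\,\mathbb E\Big[\zeta\prod_sw(\xi_s,y_s)\Big],
$$
with at most $L$ factors, random states $\xi_s$, and a random $\zeta\in\{-1,0,1\}$.

Replace this expectation by an average of $I$ independent draws. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iZ_i|^a\le2\sum_i\mathbb E|Z_i|^a$ for independent centered variables. Apply it pointwise to the densities relative to the product of copies of $\nu_*$, and integrate using (B.3). For some realization the $L^a$ error, and hence the $L^1$ error, is at most
$$
4B\,(e^{\kappa L}/I)^{1-1/a}.
$$
This is at most $\eta/2$ for $I=\lceil e^{\kappa L}(8B/\eta)^{a/(a-1)}\rceil$.

Now round every factor $w(\xi_s,\cdot)$ to an $\eta/(2BL)$-net of $\mathcal W$. This adds an error of at most $\eta/2$. Counting the possible rounded averages gives
$$
h\le I\big[\log3+LA_0\log(2A_0BL/\eta)\big].
$$
By (B.2), $\log B=O(m)$ and $\log h\le\big(\tau\kappa+\frac a{a-1}\big)\Lambda+O(m)$. Conclude with (B.1). ∎

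## C Estimation error analysis

Consider the stationary process, and write $p(\cdot\mid\cdot)$ for its conditional densities. For a law $Q$ on $\mathcal Y^n$ with positive density, define
$$
\mathcal D(Q)=\mathbb E\log\frac{p(Y_1^n\mid Y_{\le0})}{q(Y_1^n)} .
$$
Concavity of the logarithm, stationarity and the chain rule give
$$
\mathcal E(f_Q)\le\frac1n\sum_{j=0}^{n-1}\mathbb E\log\frac{f_\star(Y_{j+1}\mid Y_{\le j})}{q(Y_{j+1}\mid Y_1^j)}=\frac{\mathcal D(Q)}n .\tag{C.1}
$$

**Lemma C.1 (Restarts).** Suppose that $\beta(g)\le1/J$. For every $Q$ with a density, $\mathcal D(Q^\circ)\le J\Gamma$. If also $\|Q-Q_\star\|_{\rm TV}\le1/8$, then $\mathcal D(Q^\circ)\le4\Gamma$.

*Proof.* Let $Z_s=Y_{(s-1)g+1}^{sg}$ be the letters, and let $\mathcal G_s=\sigma(Y_{\le sg})$. Let $Q_s$ be the conditional law of $Z_{s+2}^{s+1+J}$ given $\mathcal G_s$. We use $q_s$ and $q$ also for the densities of prefixes. Since one letter is skipped,
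$$
\|Q_s-Q_\star\|_{\rm TV}\le\mathbb E[\Delta_g(X_{sg})\mid\mathcal G_s].\tag{C.2}
$$

**Cutting into cycles.** Start a cycle at $s=0$. A cycle started at $s$ *fails* at the first $\ell\in\{1,\dots,J\}$ such that
$$
q_s(Z_{s+2}^{s+1+\ell})>2\,q(Z_{s+2}^{s+1+\ell}).
$$
The next cycle then starts at $s+1+\ell$. If there is no failure, no further cycle starts. Let $n_c\le J$ be the number of cycles started before time $J$.

These cycles partition $Z_1^J$. Each part consists of a skipped letter, a possibly empty middle word $z$, and, if the cycle fails by time $J$, the failing letter. All emission densities are at most $S$, and no failure occurs within $z$. So the conditional density of the part, given its past, is at most
$$
S^{2g}q_s(z)\le2S^{2g}q(z).
$$
On the other hand, $Q^\circ$ chooses cycle lengths that produce this partition with probability at least $(J+1)^{-n_c}$. Its density is thus at least $(J+1)^{-n_c}\prod q(z)$, with one factor for each middle word. Hence $\mathcal D(Q^\circ)\le\Gamma\,\mathbb En_c$, which proves the first claim.

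**Counting cycles.** Given $\mathcal G_s$, let $A_s$ be the set of words on which a cycle started at $s$ fails. Splitting $A_s$ by the first failure gives $Q_s(A_s)\ge2Q(A_s)$. By (C.2),
$$
Q_s(A_s)\le2\|Q_s-Q\|_{\rm TV}\le\tfrac14+2\,\mathbb E[\Delta_g(X_{sg})\mid\mathcal G_s].
$$
The event that a cycle starts at $s$ belongs to $\mathcal G_s$. Summing over $0\le s<J$ gives
$$
\mathbb En_c\le1+\tfrac14\mathbb En_c+2J\beta(g).
$$
Therefore $\mathbb En_c\le4$. ∎

*Proof of Proposition 3.3.* Let $\xi=\max_A|\widehat\mu(A)-Q_\star(A)|$, over the at most $|\mathcal Q|^2$ selection sets. Given the states and observations up to time $(2j-2)n$, the law of the $j$th block is within $\Delta_g(X_{(2j-2)n})$ of $Q_\star$.

By Markov's inequality, the average of these biases exceeds $1/64$ with probability at most $64/J$. By the Azuma–Hoeffding inequality, the martingale part of some $\widehat\mu(A)$ exceeds $1/64$ in absolute value with probability at most
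$$
2|\mathcal Q|^2\exp\big(-2^{-11}\lfloor T/2n\rfloor\big)\le1/J .
$$
So $\xi\le1/32$, except with probability at most $65/J$.

Let $Q'\in\mathcal Q$ be within $1/48$ of $Q_\star$. The distance between $\widehat Q$ and $Q'$ is attained on a selection set. By the definition of $\widehat Q$, it is at most $2\max_A|Q'(A)-\widehat\mu(A)|\le2(1/48+\xi)$. When $\xi\le1/32$, this gives $\|\widehat Q-Q_\star\|_{\rm TV}\le1/8$. By Lemma C.1,
$$
\mathbb E\,\mathcal D(\widehat Q^\circ)\le4\Gamma+\frac{65}J\,J\Gamma=69\,\Gamma .\tag{C.3}
$$
Now apply (C.1). ∎

## D Proofs of the upper bounds

**Theorems 3.1 and 4.2.** Suppose that $H(n,1/48)\le n^De^{O(\omega(n))}$. Take
$$
g=\lceil\tau\log(CT)\rceil,\qquad J=\big\lfloor T^{1/(1+D)}e^{-A\omega(T)}\big\rfloor,
$$
and let $\mathcal Q$ be a smallest $1/48$-net. Then $\Delta_g\le1/T\le1/J$.

The trajectory length required in Proposition 3.3 is at most $n^{1+D}e^{O(\omega(T))}$. For a large enough constant $A$, this is at most $T$ for all large $T$. Since $\Gamma=O(g)$, the risk is $O(1/J)$. Proposition 3.2 gives $D=d$, which proves the upper bound of Theorem 3.1. Lemma B.1 gives the upper bound of Theorem 4.2, with $A_\gamma=1+a/(a-1)$.

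**Adaptation.** The functional $\mathcal D$ is additive over products, by stationarity, and does not increase when a law is restricted to a prefix.

Enumerate the rational pairs $(C_i,\rho_i)$, $i\ge1$. For each pair, construct $\widehat Q_i^\circ$ with block length $n_i$ as above. Let $Q^{(i)}$ be the law of the first $T$ symbols of a sequence of independent blocks from $\widehat Q_i^\circ$. If $T$ is too small for the construction, use $\nu^T$. The mixture $Q=\sum_i2^{-i}Q^{(i)}$ satisfies
$$
\mathcal E(f_Q)\le\frac{\mathcal D(Q)}T\le\frac{i\log2}T+\frac{2\,\mathcal D(\widehat Q_i^\circ)}{n_i}
$$
for every $i$ whose construction is defined. Apply (C.3) with a fixed pair $C_i\ge C$, $\rho_i\ge\rho$. Since $\rho_i$ can be arbitrarily close to $\rho$, the estimator $f_Q$ attains the exponent.

**Remark D.1 (Prediction on the same trajectory).** Instead of selecting $\widehat Q$, mix the block products of $Q^\circ$ uniformly over $Q\in\mathcal Q$. By Lemma C.1 and (C.1), the resulting predictor has risk at most $\log|\mathcal Q|/T+8\Gamma/n=O(1/J)$. It uses only a context of length $T$, so it predicts $Y_{T+1}$ from a stationary $Y_1^T$ at the same rate. The lower bound of Lemma E.1 also applies to this criterion when $T\ge\ell$. Indeed, the events used in its proof, and the value of $f_\star$ on them, are determined by the last $\ell$ symbols.

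**Theorem 5.1.** Put
$$
g=m=\big\lceil\tfrac1{16}\log_NT\big\rceil,\qquad J=\Big\lfloor\min\Big\{\frac1{576\,b(m)},\,T^{1/16}\Big\}\Big\rfloor .
$$
If $J=0$, the uniform predictor has risk at most $\log N\le576\,b(m)\log N$. So assume $J\ge1$.

Let $K$ be the restriction of $M^m$ to $\{X_m\notin B_m(X_0)\}$. It is dominated. By stationarity, (A.1) and a union bound,
$$
\|\pi M^{3mJ}\mathbf 1-\pi K^{3J}\mathbf 1\|\le6Jb(m)\le1/96 .
$$
Lemma A.1, with $r=(3072JN^m)^2$, writes $K^3$ as a sum of $r$ rank-one kernels and an error of norm at most $1/(768J)$. Apply Lemma A.3 to $K^3$, with $k=1$ and $\varepsilon=1/96$. The two errors add up to $1/48$, so the argument for (B.1) gives
$$
H(mJ,1/48)\le(r+1)^2N^{6m}\log(3/\eta)=O(J^4N^{10m}\log T).
$$
Proposition 3.3 therefore requires a trajectory of length $O(T^{15/16}\log^2T)$, with a constant depending only on $N$. This is at most $T$ for $T\ge T_0(N)$. Finally, $J\le N^m$ gives $\Gamma\le5m\log N$. The risk is thus at most $345\log N/J$, which proves the bound. ∎

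## E Proofs of the lower bounds

### E.1 Finitely many symbols

**Lemma E.1.** Let $q\in(0,1)$, and let $L,a\ge1$ be integers with $8T\le(N/(1-q))^L$. Put $s=\lceil\log_N(2L)\rceil+1$ and $\ell=s+L+2+2a$. There is a family of stationary systems with $N$ symbols such that
$$
\Delta_t\le(1-q)^t,\qquad\beta(0)\le2q\ell,\qquad\beta(\ell)=0,\qquad\mathfrak R_T\ge\tfrac14\,aq(1-q)^\ell .
$$

*Proof.* **Construction.** Let $\mathcal V$ be the set of words of length $L$ with no run of $s$ zeros. A union bound gives $|\mathcal V|\ge N^L/2$. For bits $\theta_{v,i}\in\{0,1\}$, associate with $v\in\mathcal V$ the string
$$
0^s\ 1\,v\,1\ \theta_{v,1}\,1\ \theta_{v,2}\,1\cdots\theta_{v,a}\,1,
$$
which has length $\ell$.

The states are the pairs $(j,v)$ with $1\le j\le\ell$, together with an idle state. State $(j,v)$ emits the $j$th symbol of its string, and the idle state emits $0$. At every step, with probability $q$, the chain resets to $(1,v)$ with $v$ uniform. Otherwise it advances $j$, becomes idle after $j=\ell$, or stays idle.

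Coupling the resets gives $\Delta_t\le(1-q)^t$. The state depends only on the random choices of the last $\ell$ steps, so $\beta(\ell)=0$. The invariant measure is $\pi(j,v)=q(1-q)^{j-1}/|\mathcal V|$. The idle state has mass $(1-q)^\ell$, so $\beta(0)=1-\sum_x\pi(x)^2\le2q\ell$.

**The optimal predictor.** Within each string, the pattern $0^s1$ occurs only at the start. So whenever the last symbol is $1$, the last occurrence of $0^s1$ in the observed past identifies $j$.

Let $j_i=s+L+1+2i$ be the position of $\theta_{v,i}$. On the event $X'_0=(j_i-1,v)$, the last symbol is $1$, and the observed past determines the state. A reset emits $0$. The optimal probability of the symbol $1$ is therefore $(1-q)\theta_{v,i}$.

**Bayes risk.** Let the bits be independent and uniform. The law of the hidden paths does not depend on them. Condition on $X'_0=(j_i-1,v)$. The test path before its last reset is then still stationary. So the state $(j_i,v)$ occurs in the training path, or in the last $T$ test states, with probability at most
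$$
2T\pi(j_i,v)\le4T\big((1-q)/N\big)^L\le\tfrac12 .
$$
If it does not occur, the prediction is independent of $\theta_{v,i}$ given the hidden paths. Its mean squared error is then at least $(1-q)^2/4$.

Summing over $v$ and $i$, the mean squared error of the predicted probability of $1$ is at least
$$
\sum_{i=1}^aq(1-q)^{j_i-2}\cdot\frac12\cdot\frac{(1-q)^2}4\ \ge\ \frac{aq(1-q)^\ell}8 .
$$
By Pinsker's inequality, the risk is at least twice this. ∎

**Theorem 3.1.** Take $q=1-\rho$, $a=1$ and $L=\lceil\log(8T)/\log(N/\rho)\rceil$. Assumption 2.3 holds with $C=1$. We have $\rho^L\asymp T^{-1/(1+d)}$ and $\rho^s=N^{-s/d}\asymp(\log T)^{-1/d}$, which gives the lower bound. ∎

**Theorem 5.1.** Take $a=L=\lceil\log_N(8T)\rceil$ and $q=b(\ell)/(2\ell)$. Then $\beta(t)\le b(\ell)\le b(t)$ for $t\le\ell$, and $\beta(t)=0$ afterwards. For $T\ge T_0(N)$ we have $\ell\le4\log_NT\le4L$. Since $(1-q)^\ell\ge1/2$, the risk is at least $b(\ell)/64\ge b(4\log_NT)/64$. ∎

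### E.2 Noisy sensors

The lower bound of Theorem 4.2 is trivial if $\tau\,{\rm Cap}\le1$. Otherwise fix $\kappa\in(1/\tau,{\rm Cap})$. By Shannon's coding theorem (Gallager, 1968), for all large $L$ there are at least $e^{\kappa L}$ codewords $c\in\mathcal W^L$ with disjoint decoding sets $D_c\subset\mathcal Y^L$. Each $D_c$ has probability at least $1/2$ under its codeword.

Draw $\theta_1,\dots,\theta_{4T}$ independently and uniformly from this code. Use the reset chain of Lemma E.1 with $q=1-\rho$ and states $(j,i)$, where $1\le j\le L$ and $1\le i\le4T$. State $(j,i)$ emits from the $j$th density of $\theta_i$, and the idle state emits from a fixed density. Assumption 2.3 holds with $C=1$.

Let $Q_\theta$ be the true conditional law of $(Y'_1,\dots,Y'_L)$ given $Y'_{\le0}$. Let $\widetilde Q$ be the law of $L$ observations generated by running $\widehat f$ from the same past. The variational formula for relative entropy gives ${\rm KL}(Q\|Q')\ge Q(A)-2Q'(A)$ for every set $A$. With the chain rule and stationarity, this yields
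$$
L\,\mathbb E\,\mathcal E(\widehat f)=\mathbb E\,{\rm KL}(Q_\theta\|\widetilde Q)\ge\mathbb E\,Q_\theta(A)-2\,\mathbb E\,\widetilde Q(A)
$$
for any random set $A$.

Let $I$ be the set of indices $i$ that appear neither in the training states nor in the last $T$ test states. Then $|I|\ge2T$. Take $A=\bigcup_{i\in I}D_{\theta_i}$.

From any state, the chain can reset to an index in $I$ and complete its codeword. So
$$
Q_\theta(A)\ge u:=(1-\rho)\rho^{L-1}/4 .
$$
Given the hidden paths, the codewords $(\theta_i)_{i\in I}$ are uniform and independent of $\widetilde Q$. Since the decoding sets are disjoint, $\mathbb E\,\widetilde Q(A)\le4Te^{-\kappa L}$.

The last quantity is at most $u/4$ for some $L=\log T/(\kappa-1/\tau)+O(1)$. Hence
$$
\mathfrak R_T\ge\frac u{2L}=T^{-1/(\tau\kappa-1)-o(1)} .
$$
Letting $\kappa\uparrow{\rm Cap}$ completes the proof. ∎

### E.3 Proof of Proposition 6.1

Let $U_t\in\{\pm1\}$ be independent with mean $\mu=(2p+2)^{-1/2}$. Put $X_t=(U_{t-1},U_t)$ and $Y_t=U_{t-1}U_t$. The infinite past determines $U_tU_0$ for all $t\le0$, and the averages of these products converge to $\mu U_0$. So the optimal predicted mean of $Y_1$ is $\mu U_0$.

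The last $p$ observations do not distinguish a value $u$ of $U_{-p}^0$ from $-u$. Any prediction based on them therefore has squared error at least
$$
\mu^2\sum_u\min\{\mathbb P(u),\mathbb P(-u)\}\ \ge\ \frac{\mu^2}2\Big(\sum_u\sqrt{\mathbb P(u)\mathbb P(-u)}\Big)^2=\frac{\mu^2}2(1-\mu^2)^{p+1}\ge\frac{\mu^2}4 .
$$
By Pinsker's inequality, $\mathcal E$ is at least half the squared error of the mean. This proves the first claim.

The second claim follows from the first if $T(3/4)^p>1/8$. Otherwise use the system with $\mu=1/2$. Each context of length $p$ then has probability at most $(3/4)^p$, so the test context is absent from the data with probability at least $7/8$. Each value of $U_0$ occurs together with this event with probability at least $1/8$. A fixed default therefore has squared error at least $1/16$. ∎

### E.4 Proof of Proposition 6.2

**Construction.** Put $k=\lceil\log(4T)/\log(4/3)\rceil$ and $L=2k+1$, and fix a function $\theta:\{\pm1\}^k\to\{\pm1\}$. The *pattern* of an interval $I=[t+1,t+L]$ is $v_I=(y_{t+2},y_{t+4},\dots,y_{t+2k})$. Set
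$$
\chi_I(y)=\frac{\theta(v_I)}{4L}\,y_{t+1}y_{t+3}\cdots y_{t+L}.
$$
For a finite interval $B$, let $Z_B(y)$ be the sum of $\prod_I\chi_I(y)$ over all families of disjoint subintervals of $B$ of length $L$. The empty family contributes $1$.

Positivity follows from a recursion of the type used by Shearer (1985). Write $Z_t=Z_{[1,t]}$. Then $Z_t=1$ for $t<L$, and
$$
Z_t=Z_{t-1}+\chi_{[t-L+1,t]}\,Z_{t-L}\qquad(t\ge L).
$$
If all earlier ratios $Z_j/Z_{j-1}$ are within $1/(2L)$ of $1$, then $Z_{t-L}/Z_{t-1}\in[1/2,2]$. The recursion then puts $Z_t/Z_{t-1}$ within $1/(2L)$ of $1$. By induction, both bounds hold for all $t$.

Averaging over an endpoint of $B$ cancels every term that covers it. The laws $2^{-|B|}Z_B$ are therefore consistent and define a stationary process. Its one-step conditional probabilities are at most $3/4$.

An interval $I$ that meets $\{1,2\}$ has one of its odd positions there. Averaging over $y_1,y_2$ thus cancels every term that meets these two sites. The remaining sum factorizes, so $Y_{\le0}$ and $Y_{\ge3}$ are independent.

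**Bayes risk.** Let $\theta$ be uniformly random and let $T\ge L$. Index the test context by $1,\dots,T$, and let $v$ be the pattern of the test interval ending at $T+1$. The context determines $v$. The conditional mean of $Y'_{T+1}$ given the context is
$$
\pm\frac{\theta(v)}{4L}\,\frac{Z_{T+1-L}}{Z_T},\tag{E.1}
$$
with a sign determined by the context.

For any interval contained in the data or in the context, its pattern equals $v$ with probability at most $(3/4)^k$. Indeed, each of $k$ test symbols must match a symbol revealed earlier. So with probability at least $1/2$, the pattern $v$ occurs in none of these at most $2T$ intervals.

On that event, neither the likelihood nor the ratio in (E.1) involves $\theta(v)$. This sign thus remains uniform and independent of the other values of $\theta$. The squared error in estimating (E.1) is therefore at least $\frac12(8L)^{-2}$.

Since (E.1) is the projection of the optimal mean onto the context, the error relative to the optimal mean is at least as large. Pinsker's inequality gives $\mathfrak R_T\ge1/(256L^2)$. ∎
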